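# A Short Proof of the Scalarization Theorem for Pareto-Optimal Security Strategies in Multicriteria Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghose proved that, in a finite two-person zero-sum multicriteria matrix game, a mixed strategy is a Pareto-optimal security strategy (POSS) if and only if it is a saddle-point strategy of an associated scalar game with strictly positive weights. He also showed that finitely many weight vectors suffice. In this paper, both results are given a short and self-contained proof. The weights and the opponent's saddle-point strategy are read off from a minimizer of one differentiable function on a compact set. No use is made of polyhedral theory, separation theorems, linear programming duality, or the minimax theorem. An example illustrates the construction.

**Key Words.** Multicriteria games, vector payoffs, Pareto-optimal security strategies, scalarization, penalty functions.

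## 1. Introduction

When the entries of a zero-sum matrix game are vectors, its outcomes are only partially ordered, and the classical notion of a solution can be extended in several ways. Blackwell (Ref. 1) studied the average payoffs that can be enforced in repeated play, and Shapley (Ref. 2) studied equilibrium points. Ghose and Prasad (Ref. 3) evaluated a strategy by the payoff that it guarantees in each criterion separately. A strategy whose vector of guarantees cannot be improved is called a Pareto-optimal security strategy (POSS).

Ghose (Ref. 4, Theorem 3.3) characterized the POSS as the saddle-point strategies of certain scalar games with strictly positive weights. The difficulty is to show that no weight needs to vanish. His proof establishes that the extended set of security levels is polyhedral and then invokes a theorem of Arrow, Barankin, and Blackwell (Ref. 5). Later, Fernández and Puerto (Ref. 6) identified the POSS with the efficient solutions of a multiobjective linear program, and Voorneveld (Ref. 7) described them as minimax strategies of ordinary matrix games. These characterizations are collected in Ref. 8, Section 5.1 and the text preceding it. The shortest earlier route known to us combines Ref. 6 with Isermann's theorem (Ref. 9), by which each efficient solution of such a program optimizes a strictly positive weighted sum. That route leaves the difficulty to the duality theorem of linear programming.

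Here, we prove the theorem directly. The player is offered a small reward for promising to improve on a given POSS, and pays a quadratic fine for every column against which the promise fails. When the reward is small enough, the amounts by which an optimal promise fails supply both the weights and the opponent's strategy. The argument needs only compactness and the fact that a differentiable function cannot have a negative derivative in a feasible direction at a minimizer.

The ingredients have precedents. Our function is a quadratic penalty for the usual linear programming test of efficiency (cf. Ref. 9). The derivation of multipliers from a penalty is due to McShane (Ref. 10) and was developed by Bertsekas and Ozdaglar (Ref. 11); there, one passes to a limit of normalized multipliers. That a quadratic penalty yields exact multipliers of a linear program at a finite value of its parameter is known from Bertsekas (Ref. 12) and Mangasarian (Ref. 13). Our contribution is to verify this exactness in a few lines, without assuming that multipliers exist, and to make it the whole proof of Ghose's theorem. No result from the references is used.

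Section 2 fixes the notation. Section 3 states the two theorems and proves sufficiency. Section 4 constructs the weights and completes the proofs. Section 5 works out an example, and Section 6 gives the conclusions.

## 2. Definitions and Notation

Inequalities between vectors are understood componentwise. In particular, $\alpha>0$ means that every component of $\alpha$ is positive. For a real number $t$, we write $t_+=\max\{t,0\}$.

The game is given by $n$ arbitrary real $p\times q$ matrices $A(k)=\{a_{ij}(k)\}$, one for each criterion $k=1,\dots,n$. Player P1 selects a row and minimizes, while P2 selects a column and maximizes. Their mixed strategies form the probability simplices $\Gamma^1\subseteq R^p$ and $\Gamma^2\subseteq R^q$. The payoff of $x\in\Gamma^1$ against column $j$ in criterion $k$ is the linear function

$$c_{kj}(x)=\sum_{i=1}^p x_i\,a_{ij}(k).$$

The security level of $x$ in criterion $k$ is its largest payoff against a strategy in $\Gamma^2$, namely,

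$$\bar J_k(x)=\max_j c_{kj}(x).$$

We put $\bar J(x)=(\bar J_1(x),\dots,\bar J_n(x))$.

**Definition 2.1.** A strategy $x^*\in\Gamma^1$ is a POSS for P1 if every $x\in\Gamma^1$ with $\bar J(x)\le\bar J(x^*)$ satisfies $\bar J(x)=\bar J(x^*)$.

Only P1 is treated below. The results for P2 follow on replacing each $A(k)$ by its negative transpose.

## 3. Scalarization of the Game

**Game P1($\alpha$).** Let $\alpha\in R^n$, $\alpha>0$. Player P1 chooses $x\in\Gamma^1$. Player P2 chooses $y=(y_1,\dots,y_n)\in(\Gamma^2)^n$, that is, one mixed strategy for each criterion. The payoff, minimized by P1 and maximized by P2, is

$$H_\alpha(x,y)=\sum_{k,j}\alpha_k\,y_{kj}\,c_{kj}(x). \tag{1}$$

A pair $(x^*,y^*)$ is a saddle point if

$$H_\alpha(x^*,y)\le H_\alpha(x^*,y^*)\le H_\alpha(x,y^*),\qquad\text{for all } x,\,y. \tag{2}$$

In that case, $x^*$ is called a saddle-point strategy for P1. Rescaling $\alpha$ by a positive factor does not affect (2), so the weights may be normalized to have sum one.

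The following are the results of Ref. 4 to be proved.

**Theorem 3.1.** A strategy $x^*\in\Gamma^1$ is a POSS for P1 if and only if it is a saddle-point strategy for P1 in P1($\alpha$) for some $\alpha>0$.

**Theorem 3.2.** There is a finite set $\Lambda$ of strictly positive vectors such that the POSS for P1 are exactly the saddle-point strategies for P1 in the games P1($\alpha$), $\alpha\in\Lambda$.

Since P2 maximizes in each criterion separately,

$$\max_y H_\alpha(x,y)=\alpha\cdot\bar J(x). \tag{3}$$

It follows that $(x^*,y^*)$ is a saddle point if and only if

$$H_\alpha(x,y^*)\ge\alpha\cdot\bar J(x^*),\qquad\text{for all }x\in\Gamma^1. \tag{4}$$

Indeed, either of (2) and (4), together with (3), gives $H_\alpha(x^*,y^*)=\alpha\cdot\bar J(x^*)$. Given this equality, the left inequality in (2) holds by (3), and the right one is (4).

**Proof of Sufficiency in Theorem 3.1.** Let $(x^*,y^*)$ be a saddle point of P1($\alpha$), with $\alpha>0$. By (3) and (4), $\alpha\cdot\bar J(x)\ge\alpha\cdot\bar J(x^*)$ for all $x\in\Gamma^1$. As every weight is positive, $\bar J(x)\le\bar J(x^*)$ forces $\bar J(x)=\bar J(x^*)$. □

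## 4. Construction of the Weights

**Proof of Necessity in Theorem 3.1.** Let $x^*$ be a POSS. Subtracting a constant from all the entries of $A(k)$ changes neither the POSS nor the saddle points. We may therefore assume that $\bar J(x^*)=0$.

For $\varepsilon>0$, let $(x^\varepsilon,s^\varepsilon)$ minimize

$$F_\varepsilon(x,s)=\frac12\sum_{k,j}\bigl(c_{kj}(x)+s_k\bigr)_+^2-\varepsilon\sum_k s_k \tag{5}$$

on the compact set $\Gamma^1\times[0,1]^n$, and put

$$w^\varepsilon_{kj}=\bigl(c_{kj}(x^\varepsilon)+s^\varepsilon_k\bigr)_+ .$$

Since $F_\varepsilon(x^*,0)=0$, we have $\sum_{k,j}(w^\varepsilon_{kj})^2\le 2n\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $(x^\varepsilon,s^\varepsilon)$ converges, say to $(\bar x,\bar s)$. Then $w^\varepsilon\to0$, so $\bar J(\bar x)\le-\bar s\le0$. Because $x^*$ is a POSS,

$$\bar J(\bar x)=0,\qquad \bar s=0 .$$

We can thus fix one $\varepsilon$ in the sequence so small that, for all $i,j,k$:

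- (a) $s^\varepsilon_k<1$;
- (b) $\bar x_i>0$ implies $x^\varepsilon_i>0$;
- (c) $c_{kj}(\bar x)<0$ implies $w^\varepsilon_{kj}=0$.

For this $\varepsilon$, define

$$\alpha_k=\sum_j w^\varepsilon_{kj},\qquad L(x)=\sum_{k,j}w^\varepsilon_{kj}\,c_{kj}(x).$$

The function $F_\varepsilon$ is continuously differentiable, since $\frac12 t_+^2$ has derivative $t_+$. At $(x^\varepsilon,s^\varepsilon)$, its derivative with respect to $s_k$ is $\alpha_k-\varepsilon$. By (a), $s_k$ can be increased, so

$$\alpha_k\ge\varepsilon>0,\qquad k=1,\dots,n.$$

For $x\in\Gamma^1$, its derivative in the feasible direction $(x-x^\varepsilon,0)$ is $L(x)-L(x^\varepsilon)$. Hence, $x^\varepsilon$ minimizes $L$ on $\Gamma^1$. A mixed strategy minimizes a linear function exactly when each row that it uses does so. By (b), therefore, $\bar x$ also minimizes $L$. Finally, $c_{kj}(\bar x)\le0$ for all $k,j$, so (c) gives $L(\bar x)=0$.

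Setting $y^*_{kj}=w^\varepsilon_{kj}/\alpha_k$, we obtain $y^*\in(\Gamma^2)^n$ and

$$H_\alpha(x,y^*)=L(x)\ge0=\alpha\cdot\bar J(x^*),\qquad\text{for all }x\in\Gamma^1 .$$

This is (4). □

**Proof of Theorem 3.2.** Define the pattern of $x\in\Gamma^1$ to be the pair of sets

$$I(x)=\{i: x_i>0\},\qquad K(x)=\{(k,j): c_{kj}(x)=\bar J_k(x)\}.$$

For $\alpha>0$, a pair $(x,y)$ is a saddle point exactly when every row in $I(x)$ minimizes $H_\alpha(\cdot,y)$ and $y_{kj}=0$ for all $(k,j)\notin K(x)$. These conditions involve $x$ only through its pattern. Consequently, a vector $\alpha$ given by Theorem 3.1 for one POSS serves every strategy with the same pattern.

Form $\Lambda$ by choosing one such vector for each pattern that occurs among the POSS. Then $\Lambda$ has at most $2^{p+nq}$ elements, and every POSS is a saddle-point strategy for some $\alpha\in\Lambda$. The converse is the sufficiency part of Theorem 3.1. □

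**Remark 4.1.** Theorem 3.1 is also stated in the literature with minimax strategies, that is, minimizers of (3), in place of saddle-point strategies. This form is covered as well. The sufficiency proof shows that a saddle-point strategy minimizes (3), and that a minimizer of (3) with $\alpha>0$ is a POSS.

**Remark 4.2.** Theorem 3.1 contains Farkas' lemma, so a proof that quotes linear programming duality quotes the substance of the theorem. To see this, let a matrix $B$ and a column vector $b$ be such that $z\ge0$ and $zB\le0$ imply $zb\ge0$. Let $A(1)$ be $B$ bordered by a zero row and a zero column. Let every column of $A(2)$ be $b$, with a zero in the added row. The added row is then a POSS with security levels $(0,0)$. Applying (4) to the other rows and dividing by $\alpha_2>0$, we obtain a vector $u\ge0$ with $b+Bu\ge0$.

## 5. Example

We use the game of Ref. 4, in which

$$A(1)=\begin{bmatrix}1&2\\3&1\\1&3\end{bmatrix},\qquad A(2)=\begin{bmatrix}3&1\\1&2\\1&3\end{bmatrix}.$$

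Take the POSS $x^*=(2/3,1/3,0)$, whose security levels are $(5/3,7/3)$, and subtract these levels from the two matrices. For $0<\varepsilon\le1/16$, consider

$$x^\varepsilon=(2/3-4\varepsilon,\;1/3+\varepsilon,\;3\varepsilon),\qquad s^\varepsilon=(0,\,9\varepsilon).$$

At this point,

$$(w^\varepsilon_{11},w^\varepsilon_{12})=(2\varepsilon,2\varepsilon),\qquad (w^\varepsilon_{21},w^\varepsilon_{22})=(\varepsilon,0).$$

All the partial derivatives of $F_\varepsilon$ vanish there, except the one with respect to $s_1$, which equals $3\varepsilon>0$. Since $s_1^\varepsilon=0$ and $F_\varepsilon$ is convex, the point is a minimizer. Conditions (a)–(c) hold with $\bar x=x^*$, and the construction gives

$$\alpha=(4\varepsilon,\varepsilon),\qquad y_1^*=(1/2,1/2),\qquad y_2^*=(1,0).$$

The normalized weights are $(4/5,1/5)$, as in Ref. 4. In the original game with these weights, every row pays $9/5=(4/5)(5/3)+(1/5)(7/3)$ against $y^*$, which confirms (4). Although $x^\varepsilon$ only approximates $x^*$, the weights and the strategy $y^*$ are exact.

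## 6. Conclusions

Ghose's characterization of the POSS of a finite zero-sum multicriteria matrix game has been derived from the first-order conditions for the single function (5). Differentiation in $s$ gives strictly positive weights, and differentiation in $x$ gives the saddle point. Finitely many weight vectors suffice because the saddle-point conditions depend only on the rows used and on the best replies to them. The proof gives no estimate of how small $\varepsilon$ must be, and no attempt was made to minimize the number of weight vectors.

## References

1. BLACKWELL, D., *An Analog of the Minimax Theorem for Vector Payoffs*, Pacific Journal of Mathematics, Vol. 6, pp. 1–8, 1956.
2. SHAPLEY, L. S., *Equilibrium Points in Games with Vector Payoffs*, Naval Research Logistics Quarterly, Vol. 6, pp. 57–61, 1959.
3. GHOSE, D., and PRASAD, U. R., *Solution Concepts in Two-Person Multicriteria Games*, Journal of Optimization Theory and Applications, Vol. 63, pp. 167–189, 1989.
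4. GHOSE, D., *A Necessary and Sufficient Condition for Pareto-Optimal Security Strategies in Multicriteria Matrix Games*, Journal of Optimization Theory and Applications, Vol. 68, No. 3, 1991.
5. ARROW, K. J., BARANKIN, E. W., and BLACKWELL, D., *Admissible Points of Convex Sets*, Contributions to the Theory of Games, II, Edited by H. W. Kuhn and A. W. Tucker, Princeton University Press, Princeton, New Jersey, 1953.
6. FERNÁNDEZ, F. R., and PUERTO, J., *Vector Linear Programming in Zero-Sum Multicriteria Matrix Games*, Journal of Optimization Theory and Applications, Vol. 89, pp. 115–127, 1996.
7. VOORNEVELD, M., *Pareto-Optimal Security Strategies as Minimax Strategies of a Standard Matrix Game*, Journal of Optimization Theory and Applications, Vol. 102, pp. 203–210, 1999.
8. PUERTO, J., and PEREA, F., *On Two Solution Concepts in a Class of Multicriteria Games: Minimax and Pareto Optimal Security Payoffs*, arXiv:1405.3176, 2014.
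9. ISERMANN, H., *Proper Efficiency and the Linear Vector Maximum Problem*, Operations Research, Vol. 22, pp. 189–191, 1974.
10. McSHANE, E. J., *The Lagrange Multiplier Rule*, American Mathematical Monthly, Vol. 80, pp. 922–925, 1973.
11. BERTSEKAS, D. P., and OZDAGLAR, A. E., *Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 114, pp. 287–343, 2002.
12. BERTSEKAS, D. P., *Necessary and Sufficient Conditions for a Penalty Method to Be Exact*, Mathematical Programming, Vol. 9, pp. 87–99, 1975.
13. MANGASARIAN, O. L., *A Newton Method for Linear Programming*, Journal of Optimization Theory and Applications, Vol. 121, pp. 1–18, 2004.
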